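# Completeness of Graph Convolutional Neural Networks under Large-Scale Probabilistic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity bounds measure how far the output of a graph convolutional neural network (GCNN) moves under random edge errors. They do not say what any method could still compute from the perturbed graph. This paper answers that question for large-scale perturbations of arbitrary graphs. Let the edges of an $N$-node graph be deleted with probability $\epsilon_1$ and added with probability $\epsilon_2$, and put $\theta_N=N\big(\sqrt{(1-\epsilon_1)(1-\epsilon_2)}-\sqrt{\epsilon_1\epsilon_2}\big)^2$. If $\theta_N\le\theta<1$, no permutation-invariant algorithm can reliably separate two graphs that the Weisfeiler–Leman test does not separate. Conversely, if $\theta_N\ge N^{-o(1)}$, the clean graph-level output of every fixed Graph Isomorphism Network (GIN) can be recovered by another GIN run on the perturbed graph. In this range, a graph parameter that is continuous in edit distance is recoverable if and only if GINs approximate it uniformly. The threshold $1$ is sharp when $N\epsilon_1,N\epsilon_2\to\infty$, and is always sharp within a factor of four.

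**Index Terms.** Sensitivity analysis, graph convolutional neural network, structural perturbation, Weisfeiler–Leman test.

## I. Introduction

Graph neural networks are usually judged on two separate counts: stability and expressivity. On the first, Gama et al. [3] bound the output change under norm-bounded errors in the graph shift operator (GSO). Gao et al. [4] treat random link losses, and Zhang et al. [5] average over the input signal. Wang, Ollila and Vorobyov [1] adopt the error model of [2], which both deletes and adds edges, and allow perturbations of any scale. Their bounds stay finite under large errors, while accuracy in their experiments falls. This leaves open whether the loss lies in the architecture or in the data, and which quantities a more robust architecture could retain.

On the second count, message passing is bounded by the Weisfeiler–Leman (WL) test, and GIN attains that bound [6], [7]. The test sees exactly the homomorphism densities of trees [8], [9]. Böker et al. [10] turn this into a universal approximation theorem. More expressive architectures also see cycles and spectra. Light random perturbation can even increase the distinguishing power of message passing [11], [12].

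We show that heavy perturbation has the opposite effect. Past an explicit noise level, the WL test limits every algorithm.

The closest results concern random graphs with independent latent node labels. For two-community block models, the detection threshold is found in [13], [14]. Polyanskiy and Wu [15], and Abbe and Boix-Adserà [16], bound reconstruction by percolation. Our first step is the erasure comparison of [15]. Hladký et al. [17] relate branching processes of graphons to fractional isomorphism, and Dan [18] studies two-sample tests for random graphs without node correspondence.

For a fixed graph, as in [1], independent labels are replaced by a random permutation. The resulting dependence is not negligible; see [19] for this effect with one observation per label. Controlling it for all graphs is our main technical step.

The contributions are as follows.

*1. A limit on all algorithms.* For $\theta_N\le\theta<1$, WL-equivalent graphs cannot be reliably distinguished, and WL-equivalent nodes are asymptotically indistinguishable (Theorem 1). Nothing is assumed about the graphs.

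*2. An exact characterization.* GIN outputs can be corrected for the errors (Theorem 2). Their uniform limits are the only edit-continuous parameters that can be recovered (Theorem 3). This parallels the characterization of testable parameters by the cut distance [21], with message passing in place of that distance.

*3. Sharpness.* The characterization fails above the threshold (Theorem 4). For polynomially small $\theta_N$, we identify which trees survive (Proposition 1).

**Outline.** Sections II and III give the setting. Section IV states the impossibility results, and Section V the characterization. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

**Notation.** TV is total variation distance and KL is relative entropy. The spectral norm is $\|\cdot\|$, the all-ones matrix is $\mathbf J$, and $(n)_k=n(n-1)\cdots(n-k+1)$.

## II. Preliminaries

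**Graph Basics.** A graph $G$ has node set $\mathcal V=\{1,\dots,N\}$, a symmetric binary adjacency matrix $\mathbf A$ with zero diagonal, and node features $X_v$ in a fixed set of $s$ elements.

A *weighted graph* $W$ is defined in the same way, with entries $W_{uv}\in[0,1]$. It stands for the random graph whose edges appear independently with probabilities $W_{uv}$. Ordinary graphs are a special case. The edit distance is
$$d(W,W')=N^{-2}\sum_{u,v}|W_{uv}-W'_{uv}|+N^{-1}|\{v:X_v\ne X_v'\}|.$$

**GSO and GIN.** The GSO is $\mathbf S=\mathbf A/N$. Starting from the one-hot features $\mathbf X_0$, a GIN computes
$$\mathbf X_\ell=\sigma_\ell(\mathbf X_{\ell-1},\mathbf S\mathbf X_{\ell-1}),\qquad \Phi(G)=g\big(N^{-1}\mathbf 1^\top\mathbf X_L\big).\tag{1}$$
The maps $\sigma_\ell$ act on rows. Both they and the readout $g$ are continuous, and may be approximated by multilayer perceptrons. This form keeps the two inputs of the GIN layer of [6] separate. It also includes every GCNN with polynomial filters in $\mathbf S$ followed by mean pooling.

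**Tree Densities and WL Equivalence.** Every node $i$ of a tree $T$ carries a feature value $c_i$. For a rooted tree with $k$ nodes, let
$$t_v(T,W)=N^{1-k}\sum_{x\in\mathcal V^T:\,x_{\rm root}=v}\ \prod_i\mathbb 1(X_{x_i}=c_i)\prod_{ij\in T}W_{x_ix_j}.$$
Let $t(T,W)$ be its average over $v$. Linear combinations of rooted densities are closed under products and under multiplication by $\mathbf S$. An $r$-layer GIN can compute any finite list of rooted densities of height at most $r$.

The *depth-$r$ color* of $v$ is the list of all $t_v(T,W)$ with $T$ of height at most $r$. Two weighted graphs are *$r$-equivalent* if, after renumbering one of them, every node has the same depth-$r$ color in both. They are *WL-equivalent* if this holds for all $r$. For ordinary graphs, these notions agree with color refinement [8], [9].

## III. Problem Formulation

### A. Probabilistic Graph Error Model

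As in [1], [2], each edge is deleted with probability $\epsilon_1$ and each non-edge is added with probability $\epsilon_2$, independently over unordered pairs. Features are unchanged. The result is $\hat G$, with adjacency matrix $\hat{\mathbf A}$. The probabilities are known, may depend on $N$, and satisfy $\epsilon_1+\epsilon_2<1$. Put
$$\omega_1=\sqrt{(1-\epsilon_1)(1-\epsilon_2)},\quad\omega_0=\sqrt{\epsilon_1\epsilon_2},\quad\eta=(\omega_1-\omega_0)^2,\quad\theta_N=N\eta .$$
Note that $1-\epsilon_1-\epsilon_2=\omega_1^2-\omega_0^2\ge\eta$. Hence the debiased matrix
$$\mathbf Y=\frac{\hat{\mathbf A}-\epsilon_2(\mathbf J-\mathbf I)}{1-\epsilon_1-\epsilon_2}$$
satisfies
$$\mathbb E\mathbf Y=\mathbf A,\qquad |Y_{uv}|\le\frac1\eta,\qquad \operatorname{Var}Y_{uv}\le\frac{\omega_1^2}{\eta(\omega_0+\omega_1)^2}\le\frac1\eta.\tag{2}$$

### B. Recoverability

Let $\pi$ be a uniformly random permutation, and give node $\pi(i)$ of $\hat G$ the number $i$. Write $\mathsf P_W$ for the law of this observation when the clean graph is drawn from $W$. Write $\mathsf P_{W,u}$ for its law given $\pi(1)=u$.

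The output law of a permutation-invariant algorithm is determined by $\mathsf P_W$. The output law at $u$ of an equivariant algorithm is determined by $\mathsf P_{W,u}$. Both may be randomized and computationally unbounded. This covers higher-order networks, spectral methods and random node identifiers.

A *parameter* is an isomorphism-invariant function $f$ from graphs to $[0,1]$.

- It is *recoverable* if there are estimators with $\max_G\mathbb E|\hat f(\hat G)-f(G)|\to0$, the maximum being over $N$-node graphs.
- It is *edit-continuous* if, for every $\delta>0$, there is $\delta'>0$ such that $d(G,G')\le\delta'$ implies $|f(G)-f(G')|\le\delta$ for all large $N$.

## IV. Bounds for Arbitrary Algorithms

For $0<\theta<1$, let $\kappa(\theta)=\sqrt{1-\theta}\,e^{\theta/2+\theta^2/4}$.

**Theorem 1 (WL limit).** *Fix $0<\theta<1$. There are $r_N=O(\log N)$ and $\zeta_N\to0$, depending only on $\theta$ and $s$, such that the following hold whenever $\theta_N\le\theta$.*

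*(i) If weighted graphs $W,W'$ are $r_N$-equivalent, then*
$$\mathrm{TV}(\mathsf P_W,\mathsf P_{W'})\le\sqrt{1-\kappa(\theta)}+\zeta_N.$$

*(ii) If nodes $u,v$ of $W$ have the same depth-$r_N$ color, then*
$$\mathrm{TV}(\mathsf P_{W,u},\mathsf P_{W,v})\le\zeta_N.$$

*Proof.* See Appendices A–C. ∎

The constant in (i) is less than one, and is of order $\theta^{3/2}$ for small $\theta$. Two consequences follow under the hypothesis of Theorem 1. Neither requires any regularity of the target.

**Corollary 1 (Graph-level tasks).** *Let $N$ be large. Suppose that some estimator satisfies $\mathbb E(\hat f(\hat G)-f(G))^2\le\rho^2$ for all $N$-node graphs. Then an $r_N$-layer GIN satisfies $|\Phi(G)-f(G)|\le4\rho/\sqrt{\kappa(\theta)}$ for all of them.*

*Proof.* For $r_N$-equivalent $G,G'$, the measure $\min(\mathsf P_G,\mathsf P_{G'})$ has mass at least $\kappa/4$. Integrating the two squared errors against it gives $2\rho^2\ge(\kappa/8)(f(G)-f(G'))^2$. A GIN can output the histogram of depth-$r_N$ colors. Its readout can then return $f$ at one representative of the equivalence class. ∎

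**Corollary 2 (Node classification).** *For every graph and every assignment of target labels, the expected accuracy of an equivariant classifier on $\hat G$ is at most $\zeta_N$ above that of the best function of the depth-$r_N$ colors of $G$.*

*Proof.* Within a color class, all predictions have the same law up to TV distance $\zeta_N$. A common law cannot beat the most frequent label of the class. ∎

## V. GCNN Completeness

### A. Recovering the Output of a GIN

**Theorem 2 (Error correction).** *For every GIN $\Phi$ and $\delta>0$, there are $k$ and $C$ with the following property. For all $N,\epsilon_1,\epsilon_2$, some GIN $\hat\Phi$ satisfies*
$$\max_G\mathbb E|\hat\Phi(\hat G)-\Phi(G)|\le\delta+C\sqrt{(1+\theta_N^{-k})/N}.$$
*The layers of $\hat\Phi$ depend only on $\Phi$ and $\delta$. Only its readout depends on $N,\epsilon_1,\epsilon_2$.*

*Proof.* See Appendix D. ∎

Debiased subgraph counts appear in [20]. We use non-backtracking counts, as in approximate message passing [23], because a GIN can compute them.

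### B. Characterization of Recoverable Parameters

**Theorem 3 (Completeness).** *Suppose that $N^{-o(1)}\le\theta_N\le\theta<1$. For an edit-continuous parameter $f$, the following are equivalent.*

*(a) $f$ is recoverable.*

*(b) Along any sequence of sizes $N\to\infty$, if $t(T,G_N)-t(T,G_N')\to0$ for every tree $T$, then $f(G_N)-f(G'_N)\to0$.*

*(c) For every $\delta>0$ there is a finite list of GINs such that, for each large $N$, one of them is within $\delta$ of $f$ on all $N$-node graphs.*

*(d) For every $\delta>0$, a GIN run on $\hat G$, with layers independent of $N$, estimates $f$ with worst-case expected error at most $\delta$ for all large $N$.*

*Proof.* See Appendix E. ∎

A list is needed in (c) only because $f$ may depend on $N$, for example through its parity. Conditions (b) and (c) do not mention the errors. Thus all mixtures of deletion and addition in this range preserve the same parameters.

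### C. Sharpness of the Range

**Theorem 4 (Failure above the threshold).** *Let $\theta_N\to\theta<\infty$. Suppose either that $\theta>1$ and $N\epsilon_1,N\epsilon_2\to\infty$, or that $\theta>4$. Then some recoverable, edit-continuous parameter has different limits on two sequences $G_N,G_N'$, where $G_N$ and $G_N'$ are WL-equivalent. In particular, $\mathrm{TV}(\mathsf P_{G_N},\mathsf P_{G'_N})\to1$.*

*Proof.* See Appendix F. ∎

**Proposition 1 (Heavier errors).** *Suppose that $N\theta_N^k\to\infty$ and $N\theta_N^{k+1}=O(1)$ for an integer $k\ge0$. An edit-continuous $f$ is recoverable if and only if it satisfies (b) with $T$ restricted to trees with at most $k$ edges.*

*Proof.* See Appendix E. ∎

## VI. Examples

*1) Fixed graphs.* Consider two disjoint cliques of size $N/2$, and the balanced complete bipartite graph minus a perfect matching, both with constant features. They are regular of the same degree, hence WL-equivalent. So neither the triangle density nor the normalized maximum cut is recoverable below the threshold.

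If $\epsilon_2=0$ and $\theta_N=\theta$, the first graph retains a triangle with probability bounded away from zero, while the second has none. The constant in Theorem 1(i) therefore cannot be replaced by zero.

*2) Sparse random graphs.* Let all entries of $W$ be at most $c/N$. Fix $\epsilon_1$ and let $\epsilon_2=b/N$. The observation has the same law as that of the weighted graph $(N/c)W$, with $1-\epsilon_1$ replaced by $\epsilon_2+(c/N)(1-\epsilon_1-\epsilon_2)$. Theorem 1 therefore applies when
$$\big(\sqrt{b+c(1-\epsilon_1)}-\sqrt b\big)^2<1.$$
For scale, the largest budget used on Cora in [1] has $\epsilon_1=0.5$ and $b\approx2.7$, which allows $c\le8.5$. This concerns random graphs with such edge probabilities and makes no claim about Cora itself.

## VII. Conclusion and Discussion

In the range of Theorem 3, message passing captures exactly the edit-continuous parameters that the perturbed graph determines. No architecture can recover more, and a GIN with a corrected readout recovers all of them.

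The results are asymptotic and require known error probabilities. Theorem 3 asks for recovery on all graphs, and more may be recoverable on restricted families. When $N\epsilon_1$ or $N\epsilon_2$ stays bounded, the threshold lies between $1$ and $4$, and we have not determined it.

## Appendix A: Comparison with Erasures

The following is a $\chi^2$ form of the comparison in [15, Theorem 3 and Remark 3]; see also [16].

**Lemma 1.** *Consider any two laws of $(\mathbf A,X)$. Let $F$ be an independent Erdős–Rényi graph with edge probability at least $\eta$. The squared TV distance between the two laws of $(\hat{\mathbf A},X)$ is at most the TV distance between the two laws of $(X,F,(A_e)_{e\in F})$.*

*Proof.* Let a uniform sign $B$ select the law. For an observation $O$, put $V(O)=\mathbb E[\mathbb E(B|O)^2]$. The corresponding TV distance is $\mathbb E|\mathbb E(B|O)|$, so $\mathrm{TV}^2\le V\le\mathrm{TV}$. It suffices to show that $V$ does not decrease when the noisy observation of one pair $e$ is replaced by its erasure observation.

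Condition on $X$ and on the observations of all other pairs. Then $A_e$ is Bernoulli with some mean $p$, and the conditional mean of $B$ given $A_e$ is $c_0+c_1A_e$. An observation $Z$ of $A_e$ increases $V$ by $c_1^2\operatorname{Var}\mathbb E(A_e|Z)$.

For erasures, this variance is at least $\eta p(1-p)$. For $Z=\hat A_e$, it equals
$$\frac{p^2(1-p)^2(\omega_1^2-\omega_0^2)^2}{z(1-z)},\qquad z=p(1-\epsilon_1)+(1-p)\epsilon_2 .$$
Since $1-z=(1-p)(1-\epsilon_2)+p\epsilon_1$, Cauchy–Schwarz gives $z(1-z)\ge p(1-p)(\omega_1+\omega_0)^2$. The variance is therefore at most $\eta p(1-p)$. ∎

## Appendix B: Patterns in a Random Set of Nodes

Fix $u\in\mathcal V$ and let $\Omega=\mathcal V\setminus\{u\}$. Throughout this appendix, $R$ is a uniform $n$-subset of $\Omega$, with $n\ge N/4$.

Let $H$ be a connected graph on $k$ nodes. A *pattern* $y$ assigns a feature value to each node of $H$ and a bit to each edge. At $x\in\mathcal V^H$, it has probability
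$$P_y(x)=\prod_i\mathbb 1(X_{x_i}=y_i)\prod_{ij\in H}W_{x_ix_j}^{y_{ij}}(1-W_{x_ix_j})^{1-y_{ij}}.$$
Let $p(R)$ be the average of the distribution $P(x)$ over injective $x\in R^H$. Let $q=q_H$ be its average over all $x\in\mathcal V^H$. Put
$$w(H)=k\sum_{i\in H}2^{\deg i}.$$

**Lemma 2.** *If $k\le N/8$, then $1+\mathbb E\chi^2(p(R)\|q)\le\exp(Cw(H)/N)$, where $C$ depends only on $s$. Consequently, $\mathbb E\,\mathrm{KL}(p(R)\|q)\le Cw(H)/N$.*

*Proof.* Patterns with $q_y=0$ never occur and are omitted. Given $R$, draw two independent injective tuples $x,x'$ from it. Then
$$1+\mathbb E\chi^2=\sum_yq_y^{-1}\,\mathbb E[P_y(x)P_y(x')].$$
A specified pair of tuples with $j$ common values has probability at most
$$\frac{(n/(N-1))^{2k-j}}{(n)_k^2}\le e^{O(k^2/N)}N^{-2k}4^j.$$
Moreover,
$$4^j=\sum_M3^{|M|}\,\mathbb 1\big(x_i=x'_{i'}\text{ for all }(i,i')\in M\big),$$
where $M$ ranges over partial matchings between two copies of the node set of $H$.

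Let $I,I'$ be the two sides of $M$. Write $q_y^I(z)$ for the average of $P_y$ with the coordinates in $I$ fixed to $z$. Dropping injectivity gives
$$1+\mathbb E\chi^2\le e^{O(k^2/N)}\sum_M(3/N)^{|M|}\sum_y\frac{\mathbb E_z[q_y^I(z)q_y^{I'}(z)]}{q_y}.$$
As $\mathbb E_zq_y^{I'}(z)=q_y$, the inner sum is at most
$$\sum_y\max_zq_y^I(z)\le\prod_{i\in I}s2^{\deg i}.$$
To see the last inequality, discard every factor of $P_y$ that involves a node of $I$. What remains sums to one over the other entries of $y$.

At most $k^{|I|}$ matchings have a given side $I$. The total is thus at most $e^{O(k^2/N)}\prod_i(1+3sk2^{\deg i}/N)$, and $k^2\le w(H)$. The last claim follows from $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality. ∎

Now let $H$ be a tree with $2\le k\le K$ nodes. Let $W'$ be $K$-equivalent to $W$, numbered so that colors agree, and mark its quantities by primes. Put $\psi=P_y-P_y'$. Expanding the factors $1-W_{x_ix_j}$ expresses averages of $P_y$ through tree densities. Hence $q=q'$, and
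$$\sum_{x\in\mathcal V^H:\,x_i=v}\psi(x)=0\qquad\text{for all }i,v.\tag{3}$$
Let $a(R)=p(R)-p'(R)$. Let $a_y^{v,i}(R)$ be the average of $\psi$ over injective tuples in $R\cup\{v\}$ with $x_i=v$.

**Lemma 3.** *Let $v$ be uniform in $R$. For large $N$, with $C$ depending only on $K$,*
$$\mathbb E\,a_y^{u,i}(R)^2\le C/N,\tag{4}$$
$$\mathbb E\big(a_y(R)-a_y(R\setminus v)\big)^2\le C(q_y+N^{-1})/N^3,\tag{5}$$
$$\mathbb E\,a_y(R)^2\le C(q_y+N^{-1})/N^2.\tag{6}$$

*Proof.* Either condition on $v$, or take $v=u$. By (3) and $|\psi|\le1$, we have $a_y^{v,i}(\Omega)=O(1/N)$. Let $Q_v$ be the average of $\psi^2$ over the tuples that define this quantity.

Write $\mathbb E\,a_y^{v,i}(R)^2=\mathbb E[\psi(x)\psi(x')]$, with $x,x'$ independent given $R$. The two tuples share a value other than $v$ with probability $O(1/N)$. Given the number of shared values, their joint law does not depend on $n$ and has uniform marginals. The conditional expectation is therefore at most $Q_v$ in absolute value. Comparing with the case $R=\Omega$ yields
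$$\mathbb E\,a_y^{v,i}(R)^2=O(N^{-2}+Q_v/N).\tag{7}$$
This proves (4). Since $\psi^2\le P_y+P'_y$, the mean of $Q_v$ over $v\in\Omega$ is $O(q_y)$.

Put $a_y^v=k^{-1}\sum_ia_y^{v,i}$. Splitting tuples according to whether they contain $v$ gives
$$a_y(R)-a_y(R\setminus v)=\frac{k}{n-k}\big(a_y^v(R)-a_y(R)\big).\tag{8}$$
The mean of $a_y^v(R)$ over $v\in R$ is $a_y(R)$, so (7) implies (5).

It also follows that $a_y$ is a martingale when random nodes are removed one at a time from $\Omega$. Summing (5) reduces (6) to a bound on $a_y(\Omega)$. Identity (8), applied to $\mathcal V$ and $u$, gives $a_y(\Omega)=a_y(\mathcal V)+O(N^{-2})$. By (3) and inclusion–exclusion,
$$|a_y(\mathcal V)|\le\frac CN\sum_{i<j}\big|\mathbb E[\psi(x)\mid x_i=x_j]\big|+\frac C{N^2},$$
where $x$ is uniform in $\mathcal V^H$.

Suppose first that $i,j$ are adjacent. As $W$ has zero diagonal, $\mathbb E[P_y\mid x_i=x_j]$ is zero or a pattern probability of the contracted tree. It is the same for $W$ and $W'$.

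Otherwise, choose an interior node $h$ of the path from $i$ to $j$. Split $H$ at $h$ into two subtrees, containing $i$ and $j$ respectively, and factor $P_y$ accordingly. Let $\phi_1(z,v)$ be the average of the first factor with $x_h=z$ and $x_i=v$. Define $\phi_2(z,v)$ likewise, with $x_j=v$. Both lie in $[0,1]$, so
$$\mathbb E[P_y\mid x_i=x_j]=\mathbb E_{z,v}[\phi_1\phi_2]\le\big(\mathbb E_z[\mathbb E_v\phi_1\cdot\mathbb E_v\phi_2]\big)^{1/2}=\sqrt{q_y}.$$
The same holds for $P_y'$. Thus $|a_y(\mathcal V)|\le C(\sqrt{q_y}/N+N^{-2})$, which proves (6). ∎

## Appendix C: The WL Limit

*Proof of Theorem 1.* Number $W'$ so that its colors agree with those of $W$, and fix $u$. We bound $\mathrm{TV}(\mathsf P_{W,u},\mathsf P_{W',u})$. Part (i) follows by a further random renumbering. For (ii), take $W'$ to be $W$ with $u$ and $v$ exchanged.

Apply Lemma 1 with edge probability $\theta/N$. We use the following standard facts about the subcritical graph $F$ [24, Ch. 5].

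- The size of the component of a given node has an exponential tail, uniformly in $N$.
- With probability $1-o(1)$, all components have at most $r_N=O(\log N)$ nodes, and at least $N/3$ nodes are isolated.

By Harris' inequality,
$$\Pr(F\text{ is a forest})\ge\prod_{k\ge3}\big(1-(\theta/N)^k\big)^{N^k/(2k)}=\kappa(\theta)-o(1).\tag{9}$$

Fix $K$. Call a component *small* if it is a tree on at most $K$ nodes, and *large* otherwise. The component of node $1$ is large with probability at most $Ce^{-cK}+o(1)$. Its size and $2^{\deg 1}$ have bounded fourth moments. Hölder's inequality therefore gives
$$\mathbb E\sum_{H\text{ large}}w(H)\le N\big(Ce^{-cK/2}+o(1)\big).\tag{10}$$

Condition on an $F$ with the second property above, in which the component of node $1$ is small. Call that component, and every component with an edge, *active*.

The erasure observation consists of the patterns of the active components and the features of the other nodes. Given the patterns, those features are a uniform arrangement of the remaining multiset, under both $W$ and $W'$. They can therefore be ignored.

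Given $\pi$, the patterns are independent, with laws $P(\pi|_H)$. Suppose that we reveal $\pi$ on all active components except one, which does not contain node $1$. That component is then placed uniformly and injectively in the unused set $R$, and $R$ is distributed as in Appendix B. We pass from $W$ to $W'$ in three steps.

*Step 1: large components.* Replace their patterns by independent samples from the laws $q_H$. By the chain rule, convexity of KL and Lemma 2, the relative entropy of this change is at most $C\sum_{H\text{ large}}w(H)/N$. By Pinsker's inequality and (10), its TV cost, averaged over $F$, is $O(e^{-cK/4})+o(1)$.

*Step 2: small components.* We change their pattern laws from $P$ to $P'$. For the component of node $1$, the cost is $O(N^{-1/2})$ by (4), or zero if that node is isolated.

For any other single component, the cost is $O(1/N)$ by (6). Summing this over all components would give only a constant. To gain cancellation, group them into blocks of $m$ isomorphic trees. Boundedly many components are left over, and these cost $O(1/N)$ in total. In this step, $O(\cdot)$ may depend on $K,m,s$, while $C_K$ does not depend on $m$.

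Fix a block, reveal $\pi$ on the other active components, and let $R$ be the unused set. Let $x^1,\dots,x^m$ be the positions of the trees in the block. By telescoping, the difference of the two conditional pattern laws is
$$\Delta=\sum_{j=1}^m\mathbb E\Big[\bigotimes_{l<j}P'(x^l)\otimes a\Big(R\setminus\bigcup_{l\ne j}x^l\Big)\otimes\bigotimes_{l>j}P(x^l)\,\Big|\,R\Big].$$
By (5), replacing the middle factor by $a(R)$ changes $\mathbb E\|\Delta\|_1$ by $O(N^{-3/2})$.

Given $R$, the other tuples are within TV distance $O(1/N)$ of independent ones. Lemma 2 gives $\mathbb E\|p(R)-q\|_1^2=O(1/N)$, and likewise for $p'$. By (6) and Cauchy–Schwarz, replacing all the other factors by $q$ costs a further $O(N^{-3/2})$.

Let $y_*$ maximize $q_y$, and let $\mathbf e_y$ be the point mass at $y$. Since $a(R)$ has total mass zero,
$$a(R)=\sum_{y\ne y_*}a_y(R)(\mathbf e_y-\mathbf e_{y_*}).$$
For each $y\ne y_*$,
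$$\Big\|\sum_{j=1}^mq^{\otimes(j-1)}\otimes(\mathbf e_y-\mathbf e_{y_*})\otimes q^{\otimes(m-j)}\Big\|_1\le\min\big\{2m,\sqrt{2m/q_y}\big\}.$$
Indeed, if $q_y>0$, the density of this signed measure with respect to $q^{\otimes m}$ is a sum of $m$ independent centered variables, each of variance at most $2/q_y$.

By (6), $\mathbb E|a_y(R)|\le C_K(\sqrt{q_y}+N^{-1/2})/N$. Hence
$$\mathbb E\|\Delta\|_1\le C_K\sqrt m/N+O(N^{-3/2}).$$
There are at most $N/m$ blocks, so Step 2 costs $C_K/\sqrt m+o(1)$.

*Step 3: conclusion.* Replace $q_H$ by $q_H'$ on the large components, and reverse Step 1 for $W'$. The replacement changes nothing if $F$ is a forest, by $r_N$-equivalence. It also changes nothing, for any $F$, if $W'$ is a renumbering of $W$.

Let $N\to\infty$, then $m\to\infty$, then $K\to\infty$. All estimates are uniform in $W,W',u$. By (9), the TV distance between the erasure observations is at most $1-\kappa(\theta)+o(1)$ in case (i). It is $o(1)$ in case (ii). Lemma 1 completes the proof. ∎

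## Appendix D: Error Correction

*Proof of Theorem 2.* The features in (1) stay in compact sets that do not depend on the graph. Approximate the maps $\sigma_\ell$ and $g$ by polynomials. This shows that $\Phi$ is uniformly within $\delta$ of a polynomial in finitely many tree densities. It suffices to estimate each of them.

For a tree $T$ with $k$ edges, let
$$\hat t=N^{-k-1}\sum_x\prod_i\mathbb 1(X_{x_i}=c_i)\prod_{ij\in T}Y_{x_ix_j},$$
where $x$ must take different values at any two nodes at distance one or two.

*Computation by a GIN.* The zero diagonal of $\mathbf Y$ enforces the constraints at distance one. Expand those at distance two by inclusion–exclusion. Identifying two nodes with a common neighbor folds a tree into a tree with multiple edges, and the same holds for repeated identifications.

Every entrywise power of $\mathbf Y$ is a linear combination of $\hat{\mathbf A}$, $\mathbf J$ and $\mathbf I$. These respectively keep, delete and contract an edge. Thus $\hat t$ is a polynomial in the densities $t(T',\hat G)$ of trees with at most $k$ edges. Fixed GIN layers compute these densities, and the readout computes the polynomial.

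*Error.* Put $\gamma=(1+\theta_N^{-k})/N$. By (2), $|\mathbb EY_{uv}^j|\le(2N/\theta_N)^{j-1}$ for $j\ge1$.

An allowed map $x$ sends paths to non-backtracking walks. It is therefore injective if its image is a tree. Injective maps contribute $t(T,G)+O(1/N)$ to $\mathbb E\hat t$. The other maps have images with $n$ nodes and $e\ge n$ edges. For each $(n,e)$, they contribute $O(N^{n-e-1}\theta_N^{e-k})=O(\gamma)$.

For the second moment, pairs of maps whose joint image has $n$ nodes and $e$ edges contribute $O(N^{n-e-2}\theta_N^{e-2k})$. There are three cases.

- If $n-e=2$, the maps are injective with disjoint images. These pairs contribute $t(T,G)^2+O(1/N)$.
- If $n-e=1$, at least one map is injective. Then $e\ge k$, and the contribution is $O(\gamma)$.
- If $n-e\le0$, the contribution is $O(\gamma^2)$.

After clipping $\hat t$ to $[0,1]$, we obtain
$$\mathbb E\big(\hat t-t(T,G)\big)^2\le C_k(1+\theta_N^{-k})/N.\tag{11}$$
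Substituting the clipped estimates into the approximating polynomial proves the theorem. ∎

## Appendix E: Completeness

Theorem 1 requires exact equivalence, so we first show that small edits produce it. Hladký and Hng [22] prove a related approximation result for graphons.

**Lemma 4.** *Suppose that $t(T,G_N)-t(T,G_N')\to0$ for every tree. For every $\delta>0$, along a subsequence, there are WL-equivalent weighted graphs $W_N,W'_N$ with $d(G_N,W_N)\le\delta$ and $d(G'_N,W'_N)\le\delta$.*

*Proof.* We pass to subsequences freely, and use $L^2$ norms for the uniform distribution on nodes.

Call a uniformly bounded sequence of pairs of node functions $(h_N,h'_N)$ *admissible* if, for every tolerance, one fixed linear combination of rooted tree densities approximates both in $L^2$ for large $N$. The means of $h_N$ and $h_N'$ then differ by $o(1)$.

Admissibility is preserved by linear combinations, products, multiplication by $\mathbf S$, and continuous functions. If the empirical distributions of $h_N$ converge, those of $h_N'$ have the same limit. Thresholding at a point that is not an atom of the limit then preserves admissibility as well.

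*Step 1: a common partition.* Consider partitions $(V_i)$ and $(V_i')$ with admissible indicators, starting with the partition by features. Merge classes of size $o(N)$ into others, so that $|V_i|/N\to\mu_i>0$.

Let $D_j(v)$ be the fraction of $V_j$ adjacent to $v$, and let $z_{ij}$ be the limit of its mean over $V_i$. Define
$$\mathcal E=\sum_{i,j}\mu_i\mu_jz_{ij}^2\le1,\qquad \mathcal D=\lim\sum_j\mu_j\Big\|D_j-\sum_iz_{ij}\mathbb 1_{V_i}\Big\|_2^2 .$$
By admissibility, $\mu_i$, $z_{ij}$ and $\mathcal D$ are the same for both sequences.

Fix a small $\xi>0$. If $\mathcal D>\xi^6$, refine both partitions by cutting the range of each $D_j$ into intervals of length at most $\xi^3/2$, avoiding atoms. We have $\sum_j\mu_j\|D_j\|_2^2\to\mathcal E+\mathcal D$. By Jensen's inequality, the new value of $\mathcal E$ is at least $\mathcal E+\mathcal D-\xi^6/4$. After boundedly many refinements, $\mathcal D\le\xi^6$.

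Now move $o(N)$ nodes and change $o(N)$ features, so that corresponding classes have equal sizes and the same constant feature.

*Step 2: exact degrees.* Modify both adjacency matrices as follows, preserving symmetry and the zero diagonal.

If the row means or the column means of block $(i,j)$ have mean squared deviation above $\xi^3$ from $z_{ij}$, replace the block by the constant $z_{ij}$. This affects a fraction $O(\xi^3)$ of all entries.

In any other block, at most a fraction $\xi$ of the rows and of the columns deviate by more than $\xi$. Overwrite them by $z_{ij}$. All row and column means, taken over off-diagonal entries, are now within $2\xi+o(1)$ of $z_{ij}$.

Let $\rho_v$ be the deviation of the row or column indexed by $v$, and let $\bar\rho$ be the deviation of the block mean. If $i\ne j$, subtract $\rho_u+\rho_v-\bar\rho$ from entry $(u,v)$. If $i=j$ and $n=|V_i|$, subtract
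$$\frac{(n-1)(\rho_u+\rho_v)-n\bar\rho}{n-2}$$
for $u\ne v$. Every mean now equals $z_{ij}$, and the entries lie in $[-7\xi,1+7\xi]$.

Finally, apply $z\mapsto(z+7\xi)/(1+14\xi)$ off the diagonal. The total edit distance is $O(\xi)$. The weighted degree from a node of class $i$ into class $j$ now depends only on $(i,j)$, and is the same in both graphs. Induction on tree height gives WL equivalence. ∎

*Proof of Theorem 3.* (a)⇒(b). Suppose that (b) fails, with $|f(G_N)-f(G'_N)|\ge5\delta$ along a subsequence. Choose $\delta'$ by edit-continuity, and apply Lemma 4 with tolerance $\delta'/2$.

By Chebyshev's inequality, a graph drawn from $W_N$ is within $\delta'$ of $G_N$ with probability $1-o(1)$. Under $\mathsf P_{W_N}$, the estimator is thus within $2\delta$ of $f(G_N)$ with probability $1-o(1)$. The same holds with primes. Hence $\mathrm{TV}(\mathsf P_{W_N},\mathsf P_{W_N'})\to1$, contradicting Theorem 1. This implication uses no lower bound on $\theta_N$.

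(b)⇒(c). Fix $\delta$. There are a finite vector $\mathbf t$ of tree densities and a number $\delta'>0$ such that, for large $N$,
$$\|\mathbf t(G)-\mathbf t(G')\|_\infty\le\delta'\quad\Longrightarrow\quad|f(G)-f(G')|\le\delta.\tag{12}$$
Otherwise a diagonal sequence would violate (b). Define
$$g_N(\mathbf z)=\min_{G}\big[f(G)+\|\mathbf z-\mathbf t(G)\|_\infty/\delta'\big],$$
with the minimum over $N$-node graphs. Then $|g_N(\mathbf t(G))-f(G)|\le\delta$. The $g_N$ are uniformly bounded and uniformly Lipschitz on the unit cube, so they have a finite $\delta$-net. Its members are the required readouts, with error $2\delta$.

(c)⇒(d). Apply Theorem 2 to each GIN in the list, and run their layers in parallel. Here $N\theta_N^k\to\infty$ for every $k$.

(d)⇒(a). Let $\delta$ tend to zero slowly with $N$. ∎

*Proof of Proposition 1.* Sufficiency follows from (11) and the construction of $g_N$, now using trees with at most $k$ edges.

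For necessity, let $f$ be recoverable. As $\theta_N\to0$, both (b) and (12) hold. Let $G_N,G'_N$ agree asymptotically on trees with at most $k$ edges, and suppose that their values of $f$ stay apart.

Pass to a subsequence along which, for every $n$, the graph induced on $n$ distinct random nodes of $G_N$ converges in law to some $\Gamma_n$. Define $\Gamma'_n$ likewise. Disjoint node sets of $\Gamma_n$ induce independent graphs. Hence $t(T,\Gamma_n)$ has variance $O(1/n)$, and converges in probability to $\lim t(T,G_N)$. By (12), $f(\Gamma_N)-f(G_N)\to0$ in probability, and likewise with primes.

Apply Lemma 1 to $\Gamma_N$ and $\Gamma_N'$, with edge probability $\eta$. The expected number of connected subgraphs of $F$ with $k+1$ edges is $O(N\theta_N^{k+1})=O(1)$. The expected number of cycles is $o(1)$. By Harris' inequality, with probability bounded away from zero, all components are trees with at most $k$ edges.

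On this event the two erasure laws coincide. The TV distance between the perturbed graphs is therefore bounded away from one, contradicting recoverability. ∎

## Appendix F: Failure above the Threshold

*Proof of Theorem 4.* We use signed cycle counts, as in [13], [14]. Put
$$\mathbf M=2\mathbf A-(\mathbf J-\mathbf I),\qquad\hat{\mathbf M}=2\mathbf Y-(\mathbf J-\mathbf I).$$
Since $\eta\to0$, we have $\epsilon_1+\epsilon_2\to1$. If $N\epsilon_1,N\epsilon_2\to\infty$, then $N\omega_0^2\to\infty$, so $\omega_1/\omega_0\to1$. In that case (2) gives $\mathbb E\hat M_{uv}^2\le(1+o(1))N/\theta$. In general, it gives $(4+o(1))N/\theta$.

Under either hypothesis, there is thus $\lambda\in(0,1)$ with $\mathbb E\hat M_{uv}^2\le\lambda^2N$ for large $N$. Define
$$f(G)=\max\{\|\mathbf M\|/N,\lambda\}.$$
This parameter is edit-continuous, since the Frobenius norm dominates the spectral norm.

For even $k\ge4$, let
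$$\tau=\operatorname{tr}(\mathbf M/N)^k,\qquad\hat\tau=N^{-k}\sum_{x\text{ injective}}\ \prod_{i\in\mathbb Z_k}\hat M_{x_ix_{i+1}}.$$
Then $\mathbb E\hat\tau=\tau+O_k(1/N)$. Two cycles that share $j$ edges, with $0<j<k$, share at least $j+1$ nodes. Such pairs contribute $O_k(1/N)$ to the variance. Identical cycles contribute at most $2k\lambda^{2k}$.

Hence, uniformly in $G$ and for large $N$, we have $|\hat\tau-\tau|\le k\lambda^k$ with probability at least $1-3/k$. On this event, $\max(|\hat\tau|,\lambda^k)$ and $\max(\tau,\lambda^k)$ are within a factor $k+1$ of each other. The squared eigenvalues of $\mathbf M/N$ sum to at most one, so
$$f^k\le\max(\tau,\lambda^k)\le f^{k-2}.$$
Take $k$th roots, clip to $[0,1]$, and let $k\to\infty$ slowly. This shows that $f$ is recoverable.

For $N$ divisible by four, let $G_N$ be two disjoint cliques of size $N/2$. Let $G'_N$ be the circulant graph with differences $\pm1,\dots,\pm(N/4-1)$ and $N/2$. With constant features, both are regular of degree $N/2-1$, and hence WL-equivalent.

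For $G_N$, we have $\|\mathbf M\|=N-1$. For $G'_N$, the Dirichlet kernel formula gives $\|\mathbf M\|=2N/\pi+O(1)$. The two limits of $f$ are $1$ and $\max(2/\pi,\lambda)<1$. ∎
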